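# Outliers and Input Design in System Identification: the Best Correctable Fraction for a Given Record Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what fraction of adversarial outliers $\ell_1$ minimization can correct when the input of an FIR system of order $m$ is chosen as well as possible and $n$ outputs are recorded. The answer is governed by $\rho=n/(m\log m)$. For short records, $Cm\le n\le m\log m$, a train of random multisines corrects a fraction of order $\rho/\log(2/\rho)$, and no input corrects more than $C\rho^{1/5}$. For long records, the best input approaches the threshold $0.239\ldots$ of unstructured Gaussian matrices, with a shortfall between $\rho^{-1-o(1)}$ and $C\rho^{-1/2}$. In particular, no input reaches that threshold with $O(m\log m)$ samples.

## 1. Introduction

The impulse response $x\in\mathbb R^m$ of an FIR system with real input $h$ is observed through the $n\times m$ Toeplitz matrix
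$$(Hx)(t)=\sum_{u=0}^{m-1}x(u)h(t-u),\qquad 1\le t\le n,$$
where $n\ge m\ge2$. The record is $y=Hx+e+w$. Here $w$ is noise, and $e$ is an outlier vector with at most $k$ non-zero elements, of arbitrary sizes and positions. The least absolute deviation estimate solves
$$\min_x\|y-Hx\|_1. \tag{1.1}$$
When $w=0$, it recovers $x$ for every such $e$ if and only if
$$\|(Hz)_K\|_1<\|(Hz)_{\overline K}\|_1\quad\text{for all } z\ne0,\ |K|\le k \tag{1.2}$$
(see [1, Theorem 2.2]). Put $\beta(H)=k/n$ for the largest such $k$, and $\beta(H)=0$ if $H$ is rank deficient.

For matrices with independent Gaussian elements, $O(m)$ rows correct a constant fraction of outliers [2]. Dwork, McSherry and Talwar [3] showed that $O(m)$ rows correct any fixed fraction below
$$\beta_0=\mathbb P(|g|>\lambda_0)=0.239\ldots,\qquad \lambda_0=\sqrt{2\log2},\quad g\sim N(0,1).$$
For Toeplitz matrices, Xu, Bai and Cho [1] proved that i.i.d. Gaussian and binary inputs correct a positive fraction when $m$ is fixed and $n\to\infty$. Their fraction deteriorates with $m$. Kim and Lavaei [4] treat Gaussian inputs under randomly timed attacks, with a sample size of order $m^3\log m$.

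These papers take the input as given. In an identification experiment it can usually be designed, so we study
$$\beta^*(n,m)=\max_h\beta(H).$$
Our main contribution is a two-sided estimate of this quantity in terms of $\rho=n/(m\log m)$. For $Cm\le n\le m\log m$ we prove
$$\frac{c\rho}{\log(2/\rho)}\le\beta^*(n,m)\le C\rho^{1/5}. \tag{1.3}$$
For $\varepsilon>0$, for $\rho\ge1$ in any bounded range, and for large $m$, we prove
$$c_\varepsilon\,\rho^{-1-\varepsilon}\le\beta_0-\beta^*(n,m)\le C\rho^{-1/2}. \tag{1.4}$$
Our theorems imply that, as $m\to\infty$, we have $\beta^*\to0$ if and only if $\rho\to0$, and $\liminf\beta^*\ge\beta_0$ if and only if $\rho\to\infty$.

The closest earlier results come from harmonic analysis and compressed sensing. If the input consists of $m$ harmonics of period $n$, the column space of $H$ is their span. The theorems of Talagrand [5] and of Guédon, Mendelson, Pajor and Tomczak-Jaegermann [6] on subsets of characters therefore lead to a fraction $(\log m)^{-1}(\log\log m)^{-O(1)}$ when $n/m$ is a large constant. The lower bound in (1.3) grows almost linearly with $n/m$, all the way to a constant. By comparison, the restricted isometry bound for random convolutions in [7] loses four logarithms at these sparsity levels.

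In the other direction, Bourgain observed that the logarithm in [6] is necessary. The proof for the Walsh system [6, Appendix] finds a coset of a subgroup in every dense set. Section 3 builds on that idea, although an arbitrary input supplies neither characters nor subgroups. We have found no published upper bounds like (1.3) or (1.4) that hold for all inputs.

Section 2 constructs the input for short records, and Section 3 bounds what any input can do on such records. Section 4 treats long records, and Section 5 concludes. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and a subscript indicates dependence on a parameter. Given a period $L$, we write $\chi_j(t)=e^{2\pi ijt/L}$.

## 2. With Short Records and a Designed Input

Let $M$ be the least integer with $L:=2^{M+1}-3\ge m$. Put $N=2^M-1$ and $p=\lfloor n/(5L)\rfloor$, so that $L=2N-1\le3m$. Take independent uniform signs $D_{b,j}$ for $1\le b\le p$ and $0\le j<N$. Define
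$$q_b(t)=\frac1L\sum_{|j|<N}D_{b,|j|}\chi_j(t),\qquad \omega(t)=\sum_{i=1}^3\Big(1-\frac{|t-iL|}{L}\Big)_+ .$$
Each $q_b$ is a real multisine with random phases, a standard excitation [8]. The window $\omega$ equals $1$ on $[L,3L]$ and vanishes outside $(0,4L)$. Our input is
$$h(t)=\sum_{b=1}^p(\omega q_b)\big(t-5L(b-1)\big). \tag{2.1}$$

**Theorem 2.1.** *Let $n\ge Cm$ and $\bar\rho=\min(\rho,1)$. With probability at least $1/2$, the input (2.1) satisfies $\beta(H)\ge c\bar\rho/\log(2/\bar\rho)$.*

We must show that no output has most of its energy on a small set. To do so, we choose the worst parameter vector as a function of $D$ and reveal a small random sample of its Fourier coefficients. Its conditional mean given the sample is small, because the sample carries little information about $D$ (Lemma 2.2). The remainder has Gaussian tails, because the sample gives an unbiased estimate (Lemma 2.3). The sampling step is a form of Maurey's empirical method [9].

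Let $\mu$ be the uniform probability on $\Omega=\{1,\dots,p\}\times\mathbb Z_L$, and put
$$F_a(b,t)=\sum_{0\le j<N}a_jD_{b,j}\chi_j(t).$$
Let $\mathcal A$ be the finite set of real vectors $a$ of the following form. The indices are partitioned into sets $J_0,\dots,J_{M-1}$ with $|J_l|=2^l$, and
$$|a_j|=\alpha_l2^{-l/2}\ \ (j\in J_l),\qquad M\alpha_l^2\in\mathbb Z,\qquad \sum_l\alpha_l^2\le3 .$$
There are at most $\binom{4M}{M}\le L^4$ profiles $(\alpha_l)$. The convex hull of $\mathcal A$ contains every real unit vector. Indeed, the decreasing rearrangement of such a vector satisfies $\sum_l2^l(a^*_{2^l})^2\le2$, and we can round each term up to a multiple of $1/M$.

Fix $\beta\in(0,1)$. Choose $a\in\mathcal A$, its partition, and $K\subset\Omega$, as functions of $D$, so as to attain
$$\Xi=\max_{a\in\mathcal A,\ \mu(K)\le\beta}\|F_a1_K\|_{L^2(\mu)} .$$
Let $1/\delta$ be a large even integer, and let $\nu=\max(p,\log L)$. Let $\theta=2^{-l_0}$ be the largest power of $2$ not exceeding $\delta^4p/(80\nu)$. Then $\theta\ge c\delta^4\bar\rho$.

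For each $l\ge l_0$, draw $\theta2^l$ independent uniform indices from $J_l$. For each drawn index $j$, record $j$, the sign of $a_j$, and the unit vector $u_j=p^{-1/2}(D_{b,j})_b$. Let $Y_{l_0-1}$ be the profile, and let $Y_l$ consist of the profile and all records up to level $l$. One record has at most $e^{3\nu}$ possible values. Hence
$$Y_l\text{ has at most }\exp(10\nu\theta2^l)\le\exp(\delta^4p2^l/8)\text{ possible values.} \tag{2.2}$$
In the Euclidean space $(\mathbb R^p)^N$, define
$$A^l_j=a_ju_j1_{j\in J_l},\qquad B^l=\mathbb E[A^l\mid Y_l],\qquad G^l=\sum_{l_0\le i\le l}B^i,\qquad G=G^{M-1},$$
with empty sums equal to zero. The map $(\mathcal TA)(b,t)=\sqrt p\sum_jA_{j,b}\chi_j(t)$ is an isometry into $L^2(\mu)$, and $F_a=\sum_l\mathcal TA^l$.

**Lemma 2.2.** *If $p\ge C_\delta$, then $\mathbb E\|G\|^2\le C\delta$.*

**Proof.** All sums over $l$ start at $l_0$. We have $\|G\|^2\le2\sum_l\langle B^l,G^l\rangle$, and $G^l$ is a function of $Y_l$. Therefore
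$$\mathbb E\|G\|^2\le2\sum_l\mathbb E\langle A^l,G^l\rangle\le2\,\mathbb E\sum_l\sum_{j\in J_l}|a_j|\,|\langle u_j,G^l_j\rangle| . \tag{2.3}$$
Put $W_j=\sum_l\mathbb E[\,|A^l_j|\mid Y_l]$, so that $|G^l_j|\le W_j$ for all $l$. The same computation gives $\mathbb E\|W\|^2\le2\,\mathbb E\sum_j|a_j|W_j$. By Cauchy–Schwarz, $\mathbb E\|W\|^2\le12$.

Let $R=\delta^{-2}$. Let $I_l$ be the $R2^l$ indices with the largest $|G_j^l|$, or all indices if there are fewer, with ties broken by a fixed rule. Call $j\in I_l$ *aligned* if $|\langle u_j,G^l_j\rangle|>\delta|G^l_j|$.

Each possible value of $Y_l$ determines a deterministic pair $(G^l,I_l)$. For such a pair, under the unconditional law of $D$, the indices are aligned independently. By Hoeffding's inequality, each is aligned with probability at most $2e^{-\delta^2p/2}$. The probability that more than $\delta^22^l$ are aligned is thus at most
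$$2^{R2^l}\big(2e^{-\delta^2p/2}\big)^{\delta^22^l}\le\exp(-\delta^4p2^l/4).$$
Take a union bound over $l$ and over the values counted in (2.2). Outside an event $\mathcal E$ of probability at most $\delta^2$, every level $l$ has at most $\delta^22^l$ aligned indices.

Outside $\mathcal E$, split the double sum in (2.3) into three parts.

- Indices $j\notin I_l$ have $|G_j^l|\le W^*_{R2^l}$, where $W^*$ is the decreasing rearrangement, extended by zero. Since $\sum_lR2^{l-1}(W^*_{R2^l})^2\le\|W\|^2$, they contribute at most $\sum_l\alpha_l2^{l/2}W^*_{R2^l}\le\sqrt6\,\delta\|W\|$.
- Indices in $I_l$ that are not aligned contribute at most $\delta\sum_j|a_j|W_j\le\sqrt3\,\delta\|W\|$.
- Aligned indices satisfy $\sum a_j^2\le3\delta^2$, so they contribute at most $\sqrt3\,\delta\|W\|$.

On $\mathcal E$ the double sum is at most $\sqrt3\|W\|$, and $\mathbb E\|W\|1_{\mathcal E}\le\sqrt{12}\,\delta$. ∎

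**Lemma 2.3.** *At each point of $\Omega$, the function $Z=F_a-\mathcal TG$ satisfies $\mathbb P(|Z|>s)\le Ce^{-c\theta s^2}$.*

**Proof.** The levels $l<l_0$ contribute at most $\sum_{l<l_0}\alpha_l2^{l/2}\le\sqrt{3/\theta}$ to $|Z|$.

For $l\ge l_0$, form $\widetilde A^l$ by adding $\theta^{-1}a_ju_j$ to coordinate $j$ each time $j$ is drawn from $J_l$. This is a function of $Y_l$, and its mean given $D$ is $A^l$. Let $\xi_l$ be the real part of $\mathcal T(A^l-\widetilde A^l)$ at the given point. Then
$$\operatorname{Re}\mathcal T(A^l-B^l)=\xi_l-\mathbb E[\xi_l\mid Y_l].$$
Given $D$ and the earlier draws, $\xi_l$ is obtained by centering a sum of $\theta2^l$ independent terms, each bounded by $\theta^{-1}\alpha_l2^{-l/2}$. Hoeffding's lemma gives
$$\mathbb E[e^{\lambda\xi_l}\mid D,Y_{l-1}]\le e^{\lambda^2\alpha_l^2/(2\theta)}.$$
The profile is part of $Y_{l-1}$, so Jensen's inequality also gives
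$$\mathbb E\big[e^{\lambda\mathbb E[\xi_l\mid Y_l]}\mid Y_{l-1}\big]\le e^{\lambda^2\alpha_l^2/(2\theta)}.$$
By iteration, both $\sum_l\xi_l$ and $\sum_l\mathbb E[\xi_l\mid Y_l]$ have moment generating functions at most $e^{3\lambda^2/(2\theta)}$. The same holds for the imaginary parts, and the tail bound follows. ∎

**Proof (of Theorem 2.1).** Split $|Z|^2$ at the height $C\theta^{-1}\log(2/\beta)$. Lemma 2.3 gives $\mathbb E\|Z1_K\|_{L^2(\mu)}^2\le C\theta^{-1}\beta\log(2/\beta)$. Together with Lemma 2.2, this yields
$$\mathbb E\,\Xi\le C\sqrt\delta+C\sqrt{\theta^{-1}\beta\log(2/\beta)}.$$
Fix a small absolute $\delta$, and then take $\beta=c\bar\rho/\log(2/\bar\rho)$, so that $\mathbb E\,\Xi\le1/6$. With probability at least $1/2$ we have $\Xi\le1/3$. By convexity, and by separating real and imaginary parts, it follows that
$$\|F_a1_K\|_{L^2(\mu)}\le\tfrac12\|a\|_2\quad\text{for all } a\in\mathbb C^N,\ \mu(K)\le\beta. \tag{2.4}$$

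Let $\|z\|_2=1$. Pad $z$ with zeros and write $z=\operatorname{Re}\sum_{0\le j<N}a_j\chi_j$ on $\mathbb Z_L$, with $a_0$ real. Then $\|a\|_2^2\le2/L$. At the local times $2L<t\le3L$ of block $b$, the output equals $\operatorname{Re}F_a(b,t)$.

Cyclic convolution with $q_b$ is orthogonal, so these $pL$ outputs have total energy $p$. By (2.4), the largest $\lfloor\beta pL\rfloor$ of them have energy at most $p/2$. Each of the others has modulus at most $\|Hz\|_1/(\beta pL)$. Hence
$$\|Hz\|_1^2\ge\beta p^2L/2 .$$

The Fourier transform of $(1-|t|/L)_+$ is non-negative, and its average over any $L$ equally spaced frequencies is $1$. The Fourier transform of $\omega q_b$ is therefore bounded by $3$. Responses to different blocks have disjoint supports, so $\|Hz\|_2^2\le9p$ and
$$\|(Hz)_K\|_1^2\le9p|K|$$
for every set $K$ of rows. Thus (1.2) holds whenever $k<\beta pL/72$. Since $pL\ge n/10$, the theorem follows. ∎

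## 3. With Short Records and Arbitrary Inputs

We now show that every input has an output concentrated on a small set.

**Theorem 3.1.** *For every real $n\times m$ Toeplitz matrix $H$ of rank $m$, there are $z\in\mathbb R^m$ and a set $K$ with*
$$|K|\le C\rho^{1/5}n,\qquad\|(Hz)_{\overline K}\|_1<C\rho^{c}\,\|Hz\|_1 .$$
*In particular, $\beta^*(n,m)\le C\rho^{1/5}$.*

**Remark.** With noise present, this limits every estimator. Suppose that $\|H(\hat x-x)\|_1\le A\|w\|_1$ whenever there are at most $C\rho^{1/5}n$ outliers. The record $y=0$ arises from $x=e=w=0$. It also arises from $x=z$, $e=-(Hz)_K$ and $w=-(Hz)_{\overline K}$. Hence $A\ge\rho^{-c}/C$.

The proof has three steps. We find many outputs that are sinusoids with slowly varying envelopes (Lemma 3.2). Many of these envelopes nearly coincide, and their frequencies contain a Hilbert cube (Lemma 3.3). Summing over the cube produces a Riesz product, which is concentrated.

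From now on, $\ell=\lfloor m/8\rfloor$, $L=4\ell$, and $V$ is the complex column space of $H$. We extend elements of $V$ to $n$-periodic sequences, and write $(Sv)(t)=v(t-1)$. Norms are always taken over $1\le t\le n$.

**Lemma 3.2.** *Let $H$ have rank $m\ge32r$, where $r\ge1$ is an integer. There are a set $\mathcal G\subset\mathbb Z_L$ with $|\mathcal G|\ge cLm/n$, and vectors $v_j=\chi_ja_j\in V$ for $j\in\mathcal G$, with the following properties.*

1. *$\|v_j\|_1=1$, and $\|v_j-\chi_j(u)S^uv_j\|_1\le C|u|/m$ for every integer $u$.*
2. *Let $0<\eta\le1$, and let $I\subset[1,n]$ be an interval with $|I|\ge m$. Then $\mathcal G$ splits into at most $\exp(C_r\eta^{-2/r}|I|/m)$ classes, within each of which $\|(a_j-a_{j'})_I\|_1\le4\eta$.*

**Proof.** *Step 1: approximate shift invariance.* Let $v=Hz$ with $z(m-1)=0$, and let $z'$ be $z$ delayed by one step. Then $Hz'$ agrees with $Sv$ except possibly at $t=1$. So $\{v\in V:Sv\in V\}$ has codimension at most $2$ in $V$. Iterating this $2\ell$ times and shifting, we see that
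$$V_0=\{f:S^uf\in V\text{ for all }|u|\le\ell\}$$
has dimension at least $m-4\ell\ge L$.

Fix a smooth function $\Phi$, supported in $[-3/4,3/4]$, whose integer translates sum to $1$. Put $\phi(u)=\Phi(u/\ell)$. For $f\in V_0$ and $j\in\mathbb Z_L$, define
$$v_{f,j}=(\phi\chi_j)*f\in V,\qquad a_{f,j}=\chi_{-j}v_{f,j}=\phi*(\chi_{-j}f),\qquad\mathcal N(f)=\max_j\|v_{f,j}\|_1 .$$
Since $\sum_jv_{f,j}=Lf$, we have $\mathcal N(f)>0$ for $f\neq0$.

*Step 2: smoothness of the envelopes.* We use the change-of-window argument of time-frequency analysis [10]. Let $\nabla$ be the backward difference and $\psi=\nabla^r\phi$, which is supported in $[-\ell,\ell]$. Write the $L$-periodization of $\psi$ as $\sum_{i\in\mathbb Z_L}c_i\chi_i$. Two summations by parts give $|c_i|\le C_r\ell^{-r}/(1+i^2)$ for $|i|\le L/2$.

The function $\sum_{s\in\{-\ell,0,\ell\}}\phi(\cdot-s)$ equals $1$ on $[-\ell,\ell]$ and vanishes outside $(-2\ell,2\ell)$. Multiplying the periodization by it recovers $\psi$. Consequently,
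$$\chi_j\nabla^ra_{f,j}=(\psi\chi_j)*f=\sum_{i}\sum_{s\in\{-\ell,0,\ell\}}c_i\,\chi_{i+j}(s)\,S^sv_{f,i+j},$$
and so
$$\|\nabla^ra_{f,j}\|_1\le C_r\ell^{-r}\mathcal N(f). \tag{3.1}$$

*Step 3: approximation of low rank.* Let $\tau=\lfloor(\eta/C_r)^{1/r}\ell\rfloor$, with $C_r\ge1$ from (3.1). If $\tau\ge1$, cut $[1,n]$ into intervals of length $\tau$, the last possibly shorter. On each interval, let $\Pi a$ be the polynomial of degree less than $r$ that agrees with $a$ at the $r$ preceding integers. There, $a-\Pi a$ is the $r$-fold partial sum of $\nabla^ra$. Each partial summation has $\ell_1$ operator norm at most $\tau$, so
$$\|a_{f,j}-\Pi a_{f,j}\|_1\le\eta\,\mathcal N(f). \tag{3.2}$$
If $\tau=0$, let $\Pi$ be restriction to $[1,n]$. In both cases, the linear map $a\mapsto(\Pi a)_I$ has rank at most $C_r\eta^{-1/r}|I|/m$.

*Step 4: counting frequencies.* Let $\mathcal G$ be the set of $j$ for which some $f\in V_0$ satisfies $\|v_{f,j}\|_1=\mathcal N(f)=1$. For each such $j$, fix one $f$ and put $v_j=v_{f,j}$.

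Take $\Pi$ with $r=1$ and $\eta=1/2$. Its rank is at most $Cn/m$. If $|\mathcal G|\cdot Cn/m<L$, some non-zero $f\in V_0$ has $\Pi a_{f,j}=0$ for all $j\in\mathcal G$. An index attaining $\mathcal N(f)$ belongs to $\mathcal G$ by definition. For that index, (3.2) gives $\mathcal N(f)\le\mathcal N(f)/2$, a contradiction. Hence $|\mathcal G|\ge cLm/n$.

Property 1 follows by iterating (3.1) with $r=1$. For property 2, the vectors $(\Pi a_j)_I$ lie in a ball of radius $2$, in a complex space of dimension $d\le C_r\eta^{-1/r}|I|/m$. Cover this ball by $(5/\eta)^{2d}$ balls of radius $\eta$. Then use (3.2) and $\log(5/\eta)\le C_r\eta^{-1/r}$. ∎

The next lemma is the cube lemma of Hilbert and Szemerédi (see [11]), with an added independence condition.

**Lemma 3.3.** *Let $\Lambda\subset\mathbb Z_L$ have density $\delta$, and suppose that $(\delta/2)^{2^d}L\ge(2Q+1)^{d+1}$. Then there are $j_0,\theta_1,\dots,\theta_d\in\mathbb Z_L$ such that:*

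- *$j_0+\sum_{i\in J}\theta_i\in\Lambda$ for every $J\subset\{1,\dots,d\}$;*
- *$\sum_is_i\theta_i\ne0$ for every non-zero integer vector $s\in[-Q,Q]^d$.*

**Proof.** Starting from $\Lambda_0=\Lambda$, we construct $\Lambda_i=\Lambda_{i-1}\cap(\Lambda_{i-1}-\theta_i)$ with $|\Lambda_i|\ge2(\delta/2)^{2^i}L$. The independence condition excludes at most $Q^2(2Q+1)^{d-1}\le|\Lambda_{i-1}|/2$ values of $\theta_i$. Since
$$\sum_\theta|\Lambda_{i-1}\cap(\Lambda_{i-1}-\theta)|=|\Lambda_{i-1}|^2,$$
some permitted value gives $|\Lambda_i|\ge|\Lambda_{i-1}|^2/(2L)$. Finally, take any $j_0\in\Lambda_d$. ∎

**Proof (of Theorem 3.1).** Let $\zeta$ be uniform on the unit circle, and let $X=|1+\zeta|$. Direct integration gives
$$\mathbb EX=\frac4\pi<1.278,\qquad\frac{\mathbb EX\log X}{\mathbb EX}=\log\frac4e>\log1.47 .$$
By the first inequality, $|1+\zeta|$ has a trigonometric polynomial majorant with mean at most $1.278$. Call its degree $Q$. By the second, there are $s>0$ and $\gamma<1$ with $1.47^s\,\mathbb EX^{1-s}=4\gamma/\pi$. Put $q=0.87$, so that $1.278/1.47<q$ and $q^{-5}>2$. Fix $r$ so large that $2(\pi/(2\gamma))^{2/r}\le q^{-5}$. All these constants are absolute.

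We may assume that $\rho$ is small. Since $\rho\ge1/\log m$, this makes $m$ large. For a small constant $c_0$, let $d$ be the largest integer with $q^{-5d}\le c_0/\rho$. Put $\eta=(2\gamma/\pi)^d$. Lemma 3.2, with $I=[1,n]$, gives a class $\Lambda$ whose density $\delta$ satisfies
$$2^d\log(2/\delta)\le C2^d\eta^{-2/r}\frac nm\le Cq^{-5d}\rho\log m\le\tfrac12\log L .$$
Also $2^d\le\log m$, so $(2Q+1)^{d+1}\le\sqrt L$. Thus Lemma 3.3 applies.

For independent uniform phases $\zeta_1,\dots,\zeta_d$, set
$$v=\sum_{J}\Big(\prod_{i\in J}\zeta_i\Big)v_{j_0+\sum_{i\in J}\theta_i}\in V,\qquad\mathcal R=\prod_{i=1}^d(1+\zeta_i\chi_{\theta_i}).$$
All the envelopes involved belong to one class, so
$$\|v-\mathcal Rv_{j_0}\|_1\le4\eta2^d=4\gamma^d(4/\pi)^d. \tag{3.3}$$

Let $K=\{t\in[1,n]:|\mathcal R(t)|>1.47^d\}$. Replace each factor of $|\mathcal R|$ by the majorant. The independence of the $\theta_i$ shows that $|\mathcal R|$ has mean at most $1.278^d$ over a period. Hence, for every choice of the phases,
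$$|K|\le2q^dn\le C\rho^{1/5}n .$$

For fixed $t$, $|\mathcal R(t)|$ is a product of $d$ independent copies of $X$. Therefore
$$\mathbb E|\mathcal R(t)|=(4/\pi)^d,\qquad\mathbb E|\mathcal R(t)|1_{t\notin K}\le\big(1.47^s\,\mathbb EX^{1-s}\big)^d=\gamma^d(4/\pi)^d .$$
Together with (3.3), these give
$$\mathbb E\|v_{\overline K}\|_1\le5\gamma^d(4/\pi)^d,\qquad\mathbb E\|v\|_1\ge(1-4\gamma^d)(4/\pi)^d .$$
So some choice of phases has $\|v_{\overline K}\|_1<10\gamma^d\|v\|_1$. Averaging over $\vartheta$ shows that the same inequality holds for some real output $\operatorname{Re}(e^{i\vartheta}v)$. Finally, $\gamma^d\le C\rho^c$. ∎

## 4. Extensions to Long Records

When $\rho$ is large, the envelopes can be matched only on part of the record. This is still enough to keep every input below $\beta_0$.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. If $1\le\rho\le\rho_1$ and $m\ge m_0(\varepsilon,\rho_1)$, then every input satisfies $\beta(H)\le\beta_0-c_\varepsilon\rho^{-1-\varepsilon}$.*

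**Theorem 4.2.** *An i.i.d. $N(0,1)$ input satisfies $\mathbb E\beta(H)\ge\beta_0-C\sqrt{m\log n/n}$.*

For Theorem 4.1, we construct many outputs that are small on a common set and take a Gaussian combination of them. For Theorem 4.2, we couple the worst output with a vector whose entries are exactly Gaussian.

**Proof (of Theorem 4.1).** Assume that $H$ has rank $m$. For an integer $P$, put
$$\kappa=10^{-6},\qquad\Delta=10^{-9}/P,\qquad T=\lceil\Delta^{-20}\rceil,\qquad\eta=1/T .$$
Choose $r$ large in terms of $\varepsilon$, and then choose $P=\lceil C_\varepsilon\rho^{1+\varepsilon}\rceil$, so that $P\ge20C_rT^{2/r}\rho$. Here $C_r$ is the constant of Lemma 3.2. These parameters stay bounded as $m\to\infty$. We show that $\beta(H)<\beta_0-\Delta$.

*Step 1: choice of frequencies.* Cut $[1,n]$ into $P$ intervals with lengths between $n/(2P)$ and $2n/P$. Each envelope $a_j$ has mass at most $1/P$ on one of them. By the pigeonhole principle and Lemma 3.2, there are an interval $I$, a set $\Lambda\subset\mathcal G$ and an envelope $a$ such that
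$$|\Lambda|\ge|\mathcal G|P^{-1}m^{-0.1}\ge m^{0.8},\qquad\|a_I\|_1\le1/P,\qquad\|(a_j-a)_I\|_1\le4\eta\quad(j\in\Lambda).$$
Only a bounded number of elements of $\mathbb Z_L$ have order less than $100/\kappa$. Counting differences, we find $\xi$ of order at least $100/\kappa$ with $|\Lambda\cap(\Lambda-\xi)|\ge\sqrt m$.

Let $\mathcal B$ be the set of integers $0\le u\le T^{-3}L$ with $|\chi_\xi(u)-1|\le T^{-3}$. By the pigeonhole principle, $|\mathcal B|\ge cT^{-6}L$. By Parseval's identity, at most $4L/|\mathcal B|\le CT^6$ frequencies $j$ satisfy $|\chi_j(u)-1|\le1/2$ for all $u\in\mathcal B$. We can therefore choose $j_1,\dots,j_T\in\Lambda\cap(\Lambda-\xi)$ greedily so that
$$\text{for all }i\ne i'\text{, some }u\in\mathcal B\text{ has }|\chi_{j_i-j_{i'}}(u)-1|>1/2. \tag{4.1}$$

*Step 2: a common set of small values.* For a uniform phase $\zeta$, define
$$f_i=v_{j_i}+\zeta v_{j_i+\xi},\qquad\sigma=\Big(\sum_i|f_i|^2\Big)^{1/2},\qquad I_0=\{t\in I:|1+\zeta\chi_\xi(t)|\le\kappa\}.$$
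Since $\xi$ has large order and $|I|\ge L$, we have $|I_0|\ge\kappa|I|/8\ge\kappa n/(16P)$ for every $\zeta$. The bounds of Step 1 give
$$\|\sigma_{I_0}\|_1\le\kappa\sqrt T\,\|a_{I_0}\|_1+8\eta T .$$
Put $\sigma_0=T^{1/4}/n$ and $U=\{t\notin I_0:\sigma(t)\ge\sigma_0\}$. Each $t$ lies in $I_0$ with probability at most $\kappa$, and $\mathbb E_\zeta\|f_i\|_1\ge1$. Hence
$$\mathbb E_\zeta\|\sigma\|_1\ge\sqrt T,\qquad\mathbb E_\zeta\|\sigma_{\overline U}\|_1\le10^{-3}\Delta\sqrt T+8+T^{1/4}. \tag{4.2}$$

*Step 3: approximate orthogonality.* Fix $\zeta$, and put $\tilde f_i=f_i/\max(\sigma,\sigma_0)$. For $u\in\mathcal B$, Lemma 3.2 gives $\|f_i-\chi_{j_i}(u)S^uf_i\|_1\le CT^{-3}$. The normalization is $1/\sigma_0$-Lipschitz on $\mathbb C^T$ and commutes with unitary maps. Therefore
$$\|\tilde f_i-\chi_{j_i}(u)S^u\tilde f_i\|_1\le CT^{-2}n .$$
Since $|\tilde f_i|\le1$ and $S$ is unitary, (4.1) yields $|\langle\tilde f_i,\tilde f_{i'}\rangle|\le CT^{-2}n$ for $i\ne i'$. Moreover, $\|\tilde f_i\|_2^2\le2/\sigma_0$ and $\sum_i\|\tilde f_i\|_2^2\le n$. Thus
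$$\sum_{i,i'}|\langle\tilde f_i,\tilde f_{i'}\rangle|^2\le3T^{-1/4}n^2. \tag{4.3}$$

*Step 4: a Gaussian combination.* Let $v=\operatorname{Re}\sum_ig_if_i$, where the real and imaginary parts of the $g_i$ are independent $N(0,1)$ variables. This is a real output, and $v(t)\sim N(0,\sigma(t)^2)$. Put
$$K=\{t\in U:|v(t)|>(\lambda_0-\Delta)\sigma(t)\}.$$
Then $\mathbb E_g|K|\le(\beta_0+\Delta)(n-|I_0|)\le(\beta_0-3\Delta)n$.

By the Hermite expansion, even indicator functions of two jointly Gaussian variables have covariance at most the squared correlation. The squared correlations over $U\times U$ sum to at most the left side of (4.3). By Chebyshev's inequality, the event $\mathcal E=\{|K|\le(\beta_0-\Delta)n\}$ fails with probability at most $\Delta^3$.

Let $X=\|v_K\|_1-\|v_{\overline K}\|_1$. We have
$$\mathbb E|g|1_{|g|>\lambda}=\sqrt{2/\pi}\,e^{-\lambda^2/2},\qquad2e^{-(\lambda_0-\Delta)^2/2}-1\ge\Delta,\qquad\mathbb E_gX^2\le\|\sigma\|_1^2 .$$
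It follows that
$$\mathbb E_gX1_{\mathcal E}\ge\sqrt{2/\pi}\,\big(\Delta\|\sigma_U\|_1-\|\sigma_{\overline U}\|_1\big)-\Delta^{3/2}\|\sigma\|_1\ge\tfrac\Delta2\|\sigma\|_1-2\|\sigma_{\overline U}\|_1 .$$
By (4.2), the average of the right side over $\zeta$ is positive. So some outcome has $X>0$ and $|K|\le(\beta_0-\Delta)n$, which violates (1.2). ∎

**Proof (of Theorem 4.2).** Let $\varphi(s)=\big||s|-\lambda_0\big|$. This function is $1$-Lipschitz, and $\mathbb E\varphi(g)=\lambda_0(1-2\beta_0)$. Every $v\in\mathbb R^n$ satisfies
$$\|v_K\|_1-\|v_{\overline K}\|_1\le\sum_t\varphi(v(t))+\lambda_0(2|K|-n).$$
It therefore suffices to prove
$$\mathbb E\sup_{\|z\|_2=1}\sum_t\big[\varphi((Hz)(t))-\mathbb E\varphi(g)\big]\le C\sqrt{nm\log n}. \tag{4.4}$$

Split the rows into blocks of $m$, and treat odd and even blocks separately. Blocks of equal parity use disjoint inputs. Their outputs are thus a fixed subset of the entries of the cyclic convolutions $z\circledast g^{(b)}$, $1\le b\le p$. Here the $g^{(b)}$ are independent standard Gaussian vectors on $\mathbb Z_{2m-1}$.

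Decompose $z=\sum_{j=0}^{m-1}z_j$ along the real Fourier subspaces $E_j$, which have dimension $1$ or $2$. Choose a maximizing $z$ measurably, and round its orthonormal Fourier coordinates toward zero to multiples of $n^{-2}$. This changes the expected sum by $O(1)$.

Order the frequencies $j_1,\dots,j_m$ so that $\alpha_l=\|z_{j_l}\|_2^2$ decreases. Then $1-Cn^{-3/2}\le\sum_l\alpha_l\le1$. Each symbol $Z_l=(j_l,z_{j_l})$ belongs to a fixed list of size at most $n^8$. Let $G_l\in E_{j_l}^p$ be the component of $(g^{(b)})_b$ at frequency $j_l$. Reveal $Z_1,G_1,Z_2,G_2,\dots$ in turn. Let $\kappa_l$ be the relative entropy, with respect to the standard Gaussian law, of $G_l$ given everything revealed before it.

For $0<s<1$, let $N_s=\#\{l:\alpha_l>s\}$. Stop the revealed sequence at the first symbol with $\alpha_l\le s$, or at its end. Compare its law with the reference law in which the symbols are uniform on the list and the $G_l$ are fresh Gaussians. Components at fixed distinct frequencies are independent standard Gaussians, so the density of the stopped sequence is at most $n^{8(N_s+1)}$. The chain rule for relative entropy gives
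$$\mathbb E\sum_{l\le N_s}\kappa_l\le8(\mathbb EN_s+1)\log n .$$
Integrating over $s$ yields $\mathbb E\sum_l\alpha_l\kappa_l\le16\log n$.

Talagrand's inequality [12] states that a law with relative entropy $\kappa$ can be transported to the standard Gaussian law with mean squared displacement at most $2\kappa$. Apply it conditionally at each step. We obtain vectors $G'_l$, each standard Gaussian given the past and $Z_l$, with $\mathbb E\sum_l\alpha_l\|G_l-G_l'\|_2^2\le32\log n$. By orthogonality of the $E_j$ and Young's inequality,
$$\mathbb E\Big\|\sum_lz_{j_l}\circledast(G_l-G_l')\Big\|_2^2\le Cm\log n. \tag{4.5}$$

Each entry of $\sum_lz_{j_l}\circledast G'_l$ is a sum of conditionally centered Gaussian increments, with predictable variances $\alpha_l$. Add one more increment with variance $1-\sum_l\alpha_l$. The variances now sum to $1$, so the exponential martingale shows that the entry is exactly $N(0,1)$. The added increments have total expected modulus $O(n^{1/4})$. Since $\varphi$ is $1$-Lipschitz, (4.5) and Cauchy–Schwarz give (4.4). ∎

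## 5. Concluding Remarks

With an optimal input, the correctable fraction rises from $0$ to $0.239\ldots$ on the scale $n\asymp m\log m$, and it approaches both ends at a polynomial rate in $\rho$. We have not determined the exact exponents. They lie in $[1/5,1]$ for short records and in $[1/2,1]$ for long records. The input of Section 2 is random and real-valued, and we do not know whether an explicit or binary input can match it.
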